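# The wiring cost of decorrelation in sensory bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract** Early sensory pathways compress many receptor signals into fewer output neurons, each of which contacts only part of the sensory sheet. Efficient coding models describe this stage as principal component analysis followed by decorrelation. How sparsely can such a bottleneck be wired? We consider noise-free linear codes on large 2D sheets. The covariance is isotropic and exponentially decaying, with a positive, non-constant spectrum, and the compression ratio is fixed at any value outside a finite set. We prove that a decorrelating code that comes within $\varepsilon$ of the optimal reconstruction error per receptor needs at least of order $\varepsilon^{-1/4}$ synapses per receptor, whatever the shape of its receptive fields. We construct codes that meet this bound up to logarithmic factors and are white to within a factor $1+\varepsilon$. If the outputs may be arbitrarily correlated, receptive fields of size polylogarithmic in $1/\varepsilon$ achieve the same accuracy. The polynomial wiring cost thus arises from combining compression with decorrelation.

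## Introduction

Sensory systems face limits on both neurons and connections. In vision, for example, photoreceptors outnumber the fibres of the optic nerve, and each fibre draws on only a small patch of the retina. Efficient coding theory proposes that such pathways remove correlations from their inputs (Atick and Redlich, 1992). When there are as many outputs as receptors, localized filters can do this (Bell and Sejnowski, 1997).

Edmondson et al. (2022) studied decorrelation when outputs are scarce. Their optimal receptive fields are the rows of

$$W=P\Lambda^{-1/2}\Phi^T, \tag{1}$$

where $\Lambda$ and $\Phi$ hold the leading eigenvalues and eigenvectors of the receptor covariance, and $P$ is any orthogonal matrix. Sorting the eigenvalues of different input regions then predicts how many neurons each region receives. Following Doi and Lewicki (2014), they note that $P$ can be chosen to favour sparse or localized receptive fields without changing this allocation. Codes with limited synaptic budgets have also been explored numerically (Vincent and Baddeley, 2003). These studies leave open how much sparsity is actually available.

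How many synapses, then, does a decorrelating bottleneck need? Here, we answer this question up to logarithmic factors for nearly white codes on large 2D sheets, at all but finitely many compression ratios. The covariances we treat include the negative exponential and Matérn functions used by Edmondson et al. The lower bound applies to every choice of $P$, and also to codes that abandon Equation 1 and accept some extra error.

## Results

We place $n=N^2$ receptors on an $N\times N$ square of the lattice $\mathbb Z^2$, with covariance $\Sigma_{xy}=k(x-y)$. Throughout, we assume that $k(x)$ depends only on $|x|$ and decays at least exponentially, and that the spectrum

$$S(\theta)=\sum_{x\in\mathbb Z^2}k(x)e^{-i\theta\cdot x}$$

is strictly positive and not constant. By Poisson summation, this holds for $k(x)=ae^{-\gamma|x|}$ and for all Matérn and Gaussian covariances, at any receptor density and activation. We choose units so that $\max S=1$, and write $\sigma=\min S$.

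The bottleneck has width $m=\lfloor\alpha n\rfloor$, with $0<\alpha<1$ fixed. There is a unique threshold $\mu$ for which the *pass band* $\Omega=\{S>\mu\}$ fills a fraction $\alpha$ of the frequency torus. We assume that $\nabla S\ne0$ on the curve $\Gamma=\{S=\mu\}$. This excludes only finitely many $\alpha$, because a real-analytic function on the torus has finitely many critical values (Souček and Souček, 1972).

A *code* is a real matrix $W$ with $n$ columns and at most $m$ rows, which are linearly independent. The rows are the receptive fields. The best linear decoder recovers the variance

$$V(W)=\operatorname{tr}\big[\Sigma W^T(W\Sigma W^T)^{-1}W\Sigma\big].$$

This is at most the sum $\lambda_1+\dots+\lambda_m$ of the leading eigenvalues of $\Sigma$, which Equation 1 attains. We use three properties of a code:

- Its **loss** is $(\lambda_1+\dots+\lambda_m-V(W))/n$.
- Its **wiring** $s(W)$ is its number of nonzero entries divided by $n$, that is, the number of synapses per receptor.
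- It is **$\kappa$-white** if all eigenvalues of the output covariance $W\Sigma W^T$ lie in $[1,\kappa]$. Exact whitening is the case $\kappa=1$.

The positive constants $c$, $C$ and $\varepsilon_0$ depend only on $k$ and $\alpha$, and $c$ and $C$ may change from line to line.

### Decorrelation sets a lower bound on wiring

**Theorem 1** *Let $\kappa\ge1$, $0<\kappa\varepsilon\le\varepsilon_0$ and $N\ge1/\varepsilon$. Every $\kappa$-white code with loss at most $\varepsilon$ satisfies*

$$s(W)\ge c\,\kappa^{-5/4}\varepsilon^{-1/4}.$$

*Moreover, for every $\ell$ with $1\le\ell\le c\kappa^{-3/2}\varepsilon^{-1/2}$, at least $cn/(\kappa^2\ell)$ of its receptive fields have diameter greater than $\ell$.*

Receptive fields may be disconnected and may differ freely between neurons. The bound is also not an artefact of counting tiny weights: it remains true if a receptive field $w$ is charged only $\|w\|_1^2/\|w\|_2^2$ synapses. Taking $\varepsilon=1/N$ shows that no choice of $P$ in Equation 1 keeps the wiring bounded as the sheet grows.

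### The exponent 1/4 is optimal

**Theorem 2** *Let $0<\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{-3}$. There is a $(1+\varepsilon)$-white code with loss at most $\varepsilon$ in which every receptor contacts at most*

$$C\varepsilon^{-1/4}\log^{12}(1/\varepsilon)$$

*output neurons.*

For every fixed $\kappa>1$, the least wiring of a $\kappa$-white code with loss at most $\varepsilon$ on a large sheet is therefore $\varepsilon^{-1/4+o(1)}$.

Compact, filled receptive fields cannot achieve this rate. If each field of diameter $\ell$ contacts at least a fixed multiple of $\ell^2$ receptors, the second part of Theorem 1 forces wiring of order at least $\varepsilon^{-1/2}$.

### Compression without decorrelation is cheap

One might attribute the cost to the sharp boundary between retained and discarded components. However, this boundary is inexpensive on its own.

**Theorem 3** *Let $0<\varepsilon\le\varepsilon_0$ and $N\ge\varepsilon^{-3}$. There is a code with loss at most $\varepsilon$ in which every receptive field lies in a square of side $C\log^9(1/\varepsilon)$. In particular, $s(W)\le C\log^{18}(1/\varepsilon)$.*

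The outputs of this code need not be close to white. Indeed, by Theorem 1, any code with such loss and wiring must have $\kappa\ge\varepsilon^{-1/5+o(1)}$.

### Allocation between regions is stable

Finally, we consider two uncorrelated regions, as in Edmondson et al. (2022). Region $i$ has $n_i=N_i^2$ receptors and its own spectrum $S_i$, of the above type up to scale. Fix a threshold $\mu$ that lies strictly inside the range of both spectra and is critical for neither. Let $\alpha_i$ be the fraction of frequencies with $S_i>\mu$. Set $m=\lfloor\alpha_1n_1+\alpha_2n_2\rfloor$, $n=n_1+n_2$ and $N=\min N_i$. Constants may now depend on both spectra, on $\mu$, and on a bound for the ratio of the two sides.

**Corollary 4** *For codes in which each neuron draws on a single region, Theorems 1–3 hold in this setting. If $N\ge1/\varepsilon$, any such code with loss at most $\varepsilon\le\varepsilon_0$ allocates $\alpha_in_i+O(\sqrt\varepsilon\,n)$ neurons to region $i$.*

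Eigenvalue sorting has zero loss. Its allocation therefore agrees with that of every code in the corollary up to a fraction $O(\sqrt\varepsilon)$.

## Discussion

### Comparison with previous approaches

For arbitrary covariances, Magdon-Ismail and Boutsidis (2015) constructed near-optimal linear encoders with $O(m/\varepsilon)$ weights per output, together with a worst-case lower bound. When $m$ is proportional to $n$, their guarantee allows every output to contact every receptor. Theorems 2 and 3 use the structure of a sensory sheet to obtain bounds independent of $n$. We know of no earlier determination of the wiring exponent in this setting.

Related questions arise for finite compaction filters in 1D (Kirac and Vaidyanathan, 1998) and for spectral projectors in electronic structure (Benzi et al., 2013). Anderson (1968) observed that giving up orthogonality can improve localization. Franco-Rubio and Cirac (2022) gave heuristic and numerical evidence that polylogarithmically many auxiliary modes suffice to describe a 1D pass band. Theorems 1 and 3 prove a gap between polynomial and polylogarithmic cost for a curved pass band in 2D.

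Several of our tools are classical. The mechanism behind Theorem 1 also makes the Lebesgue constants of circular Fourier sums grow (see Liflyand, 2006). Lemma 5 below is a discrete version of a construction of Israel (2015). Localized frames are known for balls (Hughes et al., 2026), but a bottleneck leaves no room for redundant vectors, so Theorem 2 requires a basis. Theorem 3 starts from the rational functions of Newman (1964) and from column selection (Goreinov and Tyrtyshnikov, 2001; Damle et al., 2015). Its additional step is to show that a slight perturbation of the resulting subspace has a strictly local basis.

### Implications for sensory processing

Within this model, the allocation of neurons is robust, but small receptive fields cannot be taken for granted. A nearly optimal, nearly white bottleneck needs receptive fields on many scales, and the proportion wider than $\ell$ falls no faster than $1/\ell$ over the range in Theorem 1. Conversely, correlations between outputs can save connections, so their presence does not by itself indicate inefficiency.

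### Limitations and future work

The results are asymptotic and concern a single linear layer. We have not optimized the logarithmic factors. Theorem 1 includes exact whitening, but Theorem 2 does not, so the cost at exactly $\kappa=1$ could be higher. The proof of Theorem 3 gives no upper bound on $\kappa$, and its codes may be very sensitive to output noise. The full trade-off between $\kappa$ and wiring remains open.

## Methods

We give the main arguments here and prove three supporting lemmas in Appendices 1–3. Integrals over the frequency torus use the measure of total mass one, and $\hat w(\theta)=\sum_xw(x)e^{-i\theta\cdot x}$. Unmarked norms are Euclidean or operator norms. We write $E=\int_\Omega S$ and $L=\log(1/\varepsilon)$, and take $\varepsilon$ small.

### Boundary effects

Let $T$ be convolution by $k$ on $\ell^2(\mathbb Z^2)$, and let $\Sigma_N$ be its restriction to a square of side $N$. Since $S$ is positive and analytic, the kernels of $T^{-1}$ and $T^{\pm1/2}$ also decay exponentially. For any such kernel $f$, the sum of $|f(x-y)|$ over $x$ inside and $y$ outside the square is $O(N)$.

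Consequently, $\Sigma_N$ differs by $O(N)$ in trace norm from its periodic version. The latter has the discrete Fourier modes as eigenvectors, with eigenvalues $S(2\pi\xi/N)$. These samples define a step function within $O(1/N)$ of $S$. The sum of the top $m$ eigenvalues is the maximum of $\operatorname{tr}(\Pi\Sigma_N)$ over orthogonal projectors $\Pi$ of rank $m$, so

$$\lambda_1+\dots+\lambda_m=nE+O(N). \tag{2}$$

For Theorems 2 and 3, it suffices to obtain loss $O(\varepsilon)$ whenever $N\ge\varepsilon^{-2}$, and then replace $\varepsilon$ by a small constant multiple of itself.

### Proof of the lower bound

**The population spectrum.** Let $G=W\Sigma W^T$, and let $w_j$ and $u_j$ be the rows of $W$ and $G^{-1/2}W$. Define

$$q=\frac1n\sum_j|\hat w_j|^2,\qquad p=\frac Sn\sum_j|\hat u_j|^2.$$

If $\chi$ is the restriction of $e^{-i\theta\cdot x}$ to the sheet, then $nq=\chi^*W^TW\chi$ and $np=S\,\chi^*W^TG^{-1}W\chi$. For a $\kappa$-white code, this gives

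$$p\le Sq\le\kappa p. \tag{3}$$

By Parseval's identity, $n\int p$ is the number of rows, so $\int p\le\alpha$. Also,

$$V(W)=\sum_j\|\Sigma u_j\|^2\le\sum_j\|Tu_j\|^2=n\int Sp.$$

Next, for real $z$ supported on the sheet,

$$z^TW^TG^{-1}Wz\le z^TT^{-1}z.$$

Indeed, the two sides are the maxima of $2z^Tw-w^TTw$ over the row space of $W$ and over $\ell^2(\mathbb Z^2)$, respectively. Since $\chi^*T^{-1}\chi=n/S(\theta)+O(N)$, we obtain $0\le p\le1+C/N$.

If the loss is at most $\varepsilon$, Equation 2 now yields

$$\int(S-\mu)(1_\Omega-p)=E-\int Sp-\mu\Big(\alpha-\int p\Big)\le\varepsilon+C/N.$$

The integrand on the left is at least $-C/N$ everywhere. As $N\ge1/\varepsilon$,

$$\int|S-\mu|\,|1_\Omega-p|\le C\varepsilon. \tag{4}$$

This inequality does not involve $\kappa$.

**A curved arc.** The smooth curve $\Gamma$ has nonzero curvature somewhere. Otherwise it would contain a closed straight line of the torus and, by isotropy, the rotation of that line by a right angle. These lines cross, which is impossible on a regular level set.

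Using the symmetries of the square lattice, we may therefore choose an arc $\theta_2=g(\theta_1)$, with $\theta_1$ in an interval $I$, on which $|g''|\ge c$ and $\partial_2S\le-c$. For $\delta$ below a small constant $\delta_0$, set

$$\psi(\theta)=1_I(\theta_1)\,h\!\left(\frac{\theta_2-g(\theta_1)}{\delta}\right),\qquad h=1_{[-2,-1]}-1_{[1,2]}.$$

Thus $\psi=1$ on a strip inside $\Omega$, and $\psi=-1$ on its translate by $(0,3\delta)$, which lies outside $\Omega$. Each strip has measure $c_0\delta$ for a constant $c_0$, and $|S-\mu|\ge c\delta$ on both.

By Equation 4, the integral of $|1_\Omega-p|$ over the strips is at most $C\varepsilon/\delta$. By Equation 3, $p\le q\le\kappa p/\sigma$. Hence

$$\int\psi q\ \ge\ c_0\delta-\frac{C\kappa\varepsilon}{\delta}\ \ge\ \frac{c_0\delta}{2}
\qquad\text{for }\ C_1\sqrt{\kappa\varepsilon}\le\delta\le\delta_0, \tag{5}$$

where $C_1$ is a sufficiently large constant.

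**Counting synapses.** The Fourier coefficients of $\psi$ factorize:

$$\int\psi\,e^{i\theta\cdot x}=\frac{\delta}{4\pi^2}\int_{\mathbb R}h(u)e^{i\delta x_2u}\,du\ \int_Ie^{i(x_1t+x_2g(t))}\,dt.$$

Since $h$ has mean zero, the first integral has modulus at most $C\min(1,\delta|x_2|)\le C(\delta|x_2|)^{1/2}$, and it vanishes when $x_2=0$.

Van der Corput's lemma states that $|\int_Ie^{i\phi}|\le C\lambda^{-1/2}$ if $\phi$ is real and smooth with $|\phi''|\ge\lambda$ on $I$ (Stein, 1993, Chapter VIII). It bounds the second integral by $C|x_2|^{-1/2}$ when $x_2\ne0$. Every Fourier coefficient of $\psi$ is therefore at most $C\delta^{3/2}$ in modulus. Expanding $|\hat w_j|^2$ gives

$$\int\psi|\hat w_j|^2\le C\delta^{3/2}\|w_j\|_1^2\le C\delta^{3/2}\,\frac\kappa\sigma\,\frac{\|w_j\|_1^2}{\|w_j\|_2^2},$$

because $\sigma\|w_j\|_2^2\le G_{jj}\le\kappa$. By Cauchy–Schwarz, the last ratio is at most the number of nonzero entries of $w_j$. Summing over $j$ and using Equation 5, we find $s(W)\ge c\kappa^{-1}\delta^{-1/2}$. The choice $\delta=C_1\sqrt{\kappa\varepsilon}$ proves the first claim of Theorem 1.

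**Counting large receptive fields.** Let $q_\ell$ be the part of $q$ contributed by fields of diameter at most $\ell$. It is a trigonometric polynomial of degree at most $\ell$ in $\theta_2$, and $0\le q_\ell\le q\le C\kappa$. Bernstein's inequality gives $|\partial_2q_\ell|\le C\kappa\ell$. Comparing the two strips, $|\int\psi q_\ell|\le C_2\kappa\ell\delta^2$.

Take $\delta=c_0/(4C_2\kappa\ell)$, with $C_2$ large enough that $\delta\le\delta_0$. Equation 5 applies in the stated range of $\ell$ and gives $\int(q-q_\ell)\ge c_0\delta/4$. Each remaining neuron contributes at most $\kappa/(\sigma n)$ to this integral, so there are at least $cn/(\kappa^2\ell)$ of them. ∎

### Construction of a sparse decorrelating code

We build the code on a block of odd side $B$, with $1/\varepsilon\le B\le3/\varepsilon$. Its Fourier modes are $e_\xi(x)=B^{-1}e^{2\pi i\xi\cdot x/B}$. Write $S_\xi=S(2\pi\xi/B)$ and

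$$\Xi=\{\xi\in\mathbb Z^2:\ |\xi_1|<B/2,\ 0<\xi_2<B/2\}.$$

A *chain* is a subset of $\Xi$ that is a disjoint union of the translates of one axis-parallel lattice rectangle by $0,v,\dots,(M-1)v$, for some $v\in\mathbb Z^2$ and $M\ge1$. The construction rests on two facts. A whole chain has polylogarithmic wiring cost, however many rectangles it contains, and about $B^{1/4}$ chains suffice to approximate the pass band.

**Lemma 5** *For $1\le M\le B$, there is an orthonormal basis of $\mathbb R^M$ such that, for every real $t$, at most $CL^3$ basis vectors $u$ satisfy $|\sum_{j=0}^{M-1}u(j)e^{ijt}|>\varepsilon^{10}$.*

**Lemma 6** *There is a disjoint union $A\subset\Xi$ of at most $CB^{1/4}L$ chains such that*

$$2|A|\le\alpha B^2,\qquad 2\sum_{\xi\in A}S_\xi\ge B^2E-CB.$$

**A basis for one chain.** Each point of a chain has a unique expression $\xi_0+(j_1,j_2)+j_3v$, with $0\le j_i<M_i\le B$. Let $u_1,u_2,u_3$ run through the bases of Lemma 5 for $M_1,M_2,M_3$. The vectors

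$$f=\sum_{j_1,j_2,j_3}u_1(j_1)u_2(j_2)u_3(j_3)\,e_{\xi_0+(j_1,j_2)+j_3v}$$

form an orthonormal basis for the span of the modes in the chain. With $(t_1,t_2,t_3)=\frac{2\pi}{B}(x_1,x_2,v\cdot x)$,

$$|f(x)|=\frac1B\prod_{a=1}^3\Big|\sum_ju_a(j)e^{ijt_a}\Big|.$$

Each sum is at most $\sqrt B$ in modulus. Thus $|f(x)|>\varepsilon^{10}$ requires all three to exceed $\varepsilon^{10}$. At any given receptor $x$, this happens for at most $CL^9$ basis vectors.

**A real basis on the sheet.** Collect these vectors over the chains of Lemma 6. Since $A$ and $-A$ are disjoint modulo $B$, the vectors $\sqrt2\operatorname{Re}f$ and $\sqrt2\operatorname{Im}f$ form a real orthonormal basis for the modes in $A\cup(-A)$.

Place copies of this basis on disjoint blocks that stay at least $B$ from the edge of the sheet and cover all but $O(BN)=O(\varepsilon n)$ receptors. Let $U$ have all these vectors as rows, extended by zero to $\mathbb Z^2$. It has at most $m$ rows, and $UU^T=I$. Lemma 6 and the comparison of $\Sigma_B$ with its periodic version give

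$$\|UT^{1/2}\|_F^2=\operatorname{tr}(UTU^T)\ge nE-C\varepsilon n. \tag{6}$$

**Truncation and whitening.** Form $U'$ by setting to zero the entries of $U$ of modulus at most $2\varepsilon^{10}$. Each column of $U'$ has at most $CB^{1/4}L^{10}$ nonzero entries. As the blocks are disjoint, $\|U-U'\|\le2\varepsilon^{10}B^2\le\varepsilon^7$.

Form $R$ by truncating the kernel of $T^{-1/2}$ at radius $CL$, so that $\|R-T^{-1/2}\|\le\varepsilon^7$. Set $W=U'R$. Its rows are supported on the sheet, and each column has at most $CB^{1/4}L^{12}$ nonzero entries. Moreover, $\|W-UT^{-1/2}\|\le C\varepsilon^7$, so

$$\|W\Sigma W^T-I\|\le C\varepsilon^7,\qquad \|W\Sigma-UT^{1/2}\|\le C\varepsilon^7.$$

In the second estimate $W\Sigma$ is extended by zero. The part of $UT^{1/2}$ outside the sheet has norm $O(e^{-cB})$ because of the margin.

Since $V(W)\ge\|W\Sigma\|_F^2/\|W\Sigma W^T\|$ and there are at most $n$ rows, Equation 6 gives $V(W)\ge nE-C\varepsilon n$. By Equation 2 the loss is $O(\varepsilon)$. A scalar multiple of $W$ is $(1+\varepsilon)$-white, which proves Theorem 2. ∎

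### Construction of a local code without decorrelation

If $\Pi$ is the orthogonal projector onto the row space of $W$, then $V(W)\ge\operatorname{tr}(\Pi\Sigma)$, because projection is one possible decoder. We therefore look for a nearly optimal subspace with a local basis.

Let $r=\lceil C_3L^3\rceil$, where $C_3$ is a large constant. Take a block whose side $B$ is a multiple of $r$ between $1/\varepsilon$ and $2/\varepsilon$, and divide it into $r\times r$ *cells*. Put $n_0=B^2$ and $m_0=\lfloor\alpha n_0\rfloor$.

Truncate the entries of $\Sigma_B$ at distance $CL$ to obtain a positive definite matrix $H$ with $\|H-\Sigma_B\|\le\varepsilon$. Let $\nu_1\ge\dots\ge\nu_{n_0}$ be its eigenvalues. Let $\Phi_+$ contain the first $m_0$ orthonormal eigenvectors and $\Phi_-$ the rest.

**A sampling set that meets every cell.** Choose a set $Y$ of $m_0$ receptors maximizing $|\det\Phi_+[Y]|$, where $[Y]$ selects rows. By Cramer's rule, all entries of $\Phi_+\Phi_+[Y]^{-1}$ have modulus at most one. Hence

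$$\|\Phi_+[Y]^{-1}\|\le n_0. \tag{7}$$

Define $\eta>0$ by $E/\alpha=1-4\eta$. The eigenvalue $\nu_{m_0}$ is at most the mean of the first $m_0$ eigenvalues, so Equation 2 gives $\nu_{m_0}\le1-3\eta$. Since $\|T\|=1$, there is a fixed, finitely supported unit vector $u$ with $u^TTu\ge1-\eta$. Translate it to the centre of any cell, so that $u^THu\ge1-2\eta$.

For $v=H^tu$, Jensen's inequality gives $\|v\|\ge u^TH^tu\ge(1-2\eta)^t$, whereas $\|\Phi_-^Tv\|\le(1-3\eta)^t$. For a suitable $t=O(L)$, the components $v_\pm=\Phi_\pm\Phi_\pm^Tv$ thus satisfy $\|v_-\|\le\|v\|/(4n_0)$.

The support of $v$ has diameter $O(L^2)$ and lies within the cell. If $Y$ missed the cell, we would have $v_+=-v_-$ on $Y$. Equation 7 would give $\|v_+\|\le n_0\|v_-\|\le\|v\|/4$, contradicting $v=v_++v_-$. So $Y$ meets every cell.

**A nearly optimal subspace.** Let $D=H-\nu_{m_0}I$, with eigenvalues $d_i=\nu_i-\nu_{m_0}\in[-1,1]$, and let $J=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le j<J$, choose $y_j\in[2^{-j-1},2^{-j}]$ different from all $|d_i|$. Define

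$$F(y)=\prod_{j=0}^{J-1}(y+y_j)^{6J},\qquad \varphi(y)=\frac{F(y)}{F(-y)}.$$

Then $\varphi(-y)=1/\varphi(y)$, and $|\varphi(y)|\ge1$ for $y\ge0$. For $\varepsilon\le y\le1$, some $y_j$ is within a factor two of $y$, so $|\varphi(y)|\ge3^{6J}\ge\varepsilon^{-6}$.

Consider the $m_0$-dimensional space

$$\mathcal V=\{\varphi(D)z:\ z\text{ is supported on }Y\}.$$

In the eigenbasis of $H$, it is the graph of the matrix

$$Z=\varphi_-\,\Phi_-[Y]^T\big(\Phi_+[Y]^T\big)^{-1}\varphi_+^{-1},$$

where $\varphi_\pm$ are the diagonal matrices of the corresponding values $\varphi(d_i)$. By Equation 7, $|Z_{ji}|\le n_0\varepsilon^6$ unless both $|d_i|<\varepsilon$ and $|d_j|<\varepsilon$. Set all entries to zero except these last ones, and call the result $Z'$. Then $\|Z-Z'\|\le n_0^2\varepsilon^6\le16\varepsilon^2$, and the projectors onto the two graphs differ by at most this amount.

The graph of $Z'$ is the direct sum of all eigenspaces with $d_i\ge\varepsilon$ and a subspace of the span of those with $|d_i|<\varepsilon$. Its projector $\Pi'$ therefore satisfies $\operatorname{tr}(\Pi'H)\ge\nu_1+\dots+\nu_{m_0}-2\varepsilon m_0$. With Equation 2,

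$$\operatorname{tr}(\Pi_{\mathcal V}\Sigma_B)\ge n_0E-C\varepsilon n_0. \tag{8}$$

**A local basis.** The space $\mathcal V$ consists of the $v$-parts of the solutions $(v,z)$ of

$$F(-D)v-F(D)z=0,\qquad z\text{ supported on }Y. \tag{9}$$

Assign each equation and each unknown to the cell of its receptor. Every cell has $r^2$ equations and, since it meets $Y$, at least $r^2+1$ unknowns.

Call a system *local* if each equation involves only unknowns from its own cell and the eight adjacent cells. The polynomial $F$ has degree $O(L^2)$ and $D$ connects receptors at distance $O(L)$, so Equation 9 is local when $C_3$ is large enough.

**Lemma 7** *Let $b=5r^2$. Consider a square grid with at least $b$ cells per side, each having $r^2$ equations and at least $r^2+1$ unknowns. For a dense set of local homogeneous linear systems, the solution space is spanned by vectors supported in rectangles of at most $(b+1)\times(b+1)$ cells.*

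For small $\varepsilon$ we have $B/r\ge b$. Perturb Equation 9 into this dense set. Since $F(-D)$ is invertible, the injective map $z\mapsto v$ varies continuously under small perturbations. We can therefore keep the dimension of $\mathcal V$ and preserve Equation 8, with a larger $C$.

The perturbed space is spanned by the $v$-parts of the vectors in Lemma 7. Select a basis among them. Each basis vector lies in a square of side $(b+1)r=O(L^9)$.

Repeat this basis on disjoint blocks covering all but $O(BN)$ receptors. The resulting code has at most $m$ rows and $V(W)\ge nE-C\varepsilon n$. With Equation 2, this proves Theorem 3. ∎

### Extension to two regions

The argument for Equation 2 gives the optimum $n_1E_1+n_2E_2+O(N)$, where $\Omega_i=\{S_i>\mu\}$ and $E_i=\int_{\Omega_i}S_i$. Applying either construction in each region, with fraction $\alpha_i$, extends Theorems 2 and 3.

Conversely, define $p_i$ from the $m_i$ neurons of region $i$. Then $n_i\int p_i=m_i$ and $m_1+m_2\le m$, so

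$$\sum_i n_i\int(S_i-\mu)(1_{\Omega_i}-p_i)\le\varepsilon n+CN.$$

Both integrands are at least $-C/N$, and Equation 4 follows in each region. The rest of the proof of Theorem 1 is unchanged. Finally,

$$|m_i/n_i-\alpha_i|\le\int|1_{\Omega_i}-p_i|\le C\sqrt\varepsilon.$$

Here the set $\{|S_i-\mu|\le\sqrt\varepsilon\}$ has measure $O(\sqrt\varepsilon)$, the integrand is bounded, and Equation 4 controls the complement. This proves Corollary 4. ∎

## Appendix 1

### Sparse bases for an interval of frequencies

We use the discrete local cosine theorem (Coifman and Meyer, 1991; Mallat, 2009, Chapter 8) in the following form. Let $-\frac12=a_0<\dots<a_J=M-\frac12$ lie in $\mathbb Z+\frac12$, and put $l_p=a_{p+1}-a_p$. Choose $\eta_p>0$ with $\eta_p+\eta_{p+1}\le l_p$ and $\eta_0,\eta_J<\frac12$. Let $\beta\ge0$ be nondecreasing, vanish on $(-\infty,-1]$, and satisfy $\beta(t)^2+\beta(-t)^2=1$. Define

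$$g_p(t)=\beta\Big(\frac{t-a_p}{\eta_p}\Big)\,\beta\Big(\frac{a_{p+1}-t}{\eta_{p+1}}\Big).$$

Then the vectors

$$u_{p,h}(j)=\sqrt{2/l_p}\;g_p(j)\cos\frac{\pi(h+\frac12)(j-a_p)}{l_p},\qquad 0\le p<J,\quad 0\le h<l_p,$$

form an orthonormal basis for the sequences supported on $\{0,\dots,M-1\}$.

**Proof of Lemma 5:** For $M\le2$, use the standard basis. Otherwise, let $d\ge1$ be the largest integer with $2(2^d-1)+2^{d-1}\le M$, and take the lengths

$$1,\,2,\,\dots,\,2^{d-1},\quad M-2(2^d-1),\quad 2^{d-1},\,\dots,\,2,\,1.$$

There are $O(L)$ intervals, and adjacent lengths differ by a factor of at most six. Set $\eta_0=\eta_J=\frac14$, and $\eta_p=\min(l_{p-1},l_p)/4$ otherwise. Both $\eta_p$ and $\eta_{p+1}$ then lie in $[l_p/24,\,l_p/4]$.

Take $\beta=\sin(\pi\rho/2)$, where $\rho$ is the distribution function of the density proportional to $e^{-1/(1-t^2)}$ on $(-1,1)$. This standard cutoff satisfies $|\beta^{(j)}|\le C^{j+1}(j!)^2$, and hence $|g_p^{(j)}|\le C^{j+1}(j!)^2l_p^{-j}$. Integrating by parts $j$ times and optimizing over $j$ bounds the Fourier transform of $g_p$ at $\omega$ by $Cl_p\exp(-c\sqrt{l_p|\omega|})$. Poisson summation then gives

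$$\Big|\sum_jg_p(j)e^{ijt}\Big|\le Cl_p\exp\Big(-c\sqrt{l_p\operatorname{dist}(t,2\pi\mathbb Z)}\Big).$$

Since $l_p\le3/\varepsilon$, the transform of $u_{p,h}$ can exceed $\varepsilon^{10}$ only when $t$ lies within $CL^2/l_p$ of $\pm\pi(h+\frac12)/l_p$, modulo $2\pi$. For fixed $t$ and $p$, this allows $O(L^2)$ values of $h$. Summing over $p$ gives $O(L^3)$. ∎

## Appendix 2

### Dividing the pass band into chains

**Proof of Lemma 6:** Cut $\Xi$ into rectangular *tiles* along a grid of spacing $\lceil B^{3/4}\rceil$. Call a tile a *boundary tile* if it contains a point with $|S_\xi-\mu|\le B^{-1/4}$. Such a tile lies within $O(B^{3/4})$ of the rescaled curve $(B/2\pi)\Gamma$, which has length $O(B)$. There are therefore $O(B^{1/4})$ boundary tiles.

**Approximating the spectrum.** On a boundary tile, $\nabla S$ does not vanish. Choose coordinates $i,j\ge0$ from a suitable corner, exchanging the axes if necessary, so that Taylor's theorem reads

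$$S_\xi=s_0-\rho\,(j-\vartheta i)+O(B^{-1/2}),\qquad 0<\rho\le C/B,\quad 0\le\vartheta\le1.$$

Put $b_1=\lceil B^{1/2}\rceil$ and $b_2=\lfloor\vartheta b_1\rfloor$, and define

$$\tilde S_\xi=s_0-\rho\,\big(j-b_2\lfloor i/b_1\rfloor\big).$$

Since $|\vartheta i-b_2\lfloor i/b_1\rfloor|\le b_1+i/b_1=O(B^{1/2})$, we have $|\tilde S_\xi-S_\xi|\le CB^{-1/2}$. On all other tiles, set $\tilde S_\xi=S_\xi$.

**Selecting the frequencies.** Within each boundary tile, group the points into *layers* of equal $\tilde S$. A layer has at most $\lceil B^{3/4}\rceil$ points. Treat every point outside the boundary tiles as a layer of its own. Order all layers by decreasing $\tilde S$, breaking ties arbitrarily, and let $A$ be the union of the longest initial segment with $2|A|\le\alpha B^2$. Then

$$2|A|=\alpha B^2+O(B^{3/4}).$$

For $t$ near $\mu$, the regularity of $\Gamma$ and the evenness of $S$ give

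$$2\,\#\{\xi\in\Xi:S_\xi>t\}=B^2\,|\{S>t\}|+O(B).$$

By the coarea formula, the derivative of $|\{S>t\}|$ lies between two negative constants there. The last value of $\tilde S$ selected is therefore $\mu+O(B^{-1/2})$. It follows that $A$ differs from $\{S_\xi>\mu\}$ only at points with $|S_\xi-\mu|\le CB^{-1/2}$, of which there are $O(B^{3/2})$. Hence

$$2\sum_{\xi\in A}(S_\xi-\mu)\ge2\sum_{\xi\in\Xi}(S_\xi-\mu)_+-CB\ge B^2(E-\alpha\mu)-CB.$$

Adding $2\mu|A|$ gives the required inequality.

**Counting the chains.** The values of $S_\xi$ at neighbouring points differ by $O(1/B)$. Thus $S_\xi-\mu$ has constant sign on each maximal vertical run of non-boundary tiles. Each run is a rectangle, lying wholly inside or wholly outside $A$. The number of runs is at most the number of tile columns plus the number of boundary tiles, which is $O(B^{1/4})$.

Within a boundary tile, $A$ is given by $j<j_0+b_2\lfloor i/b_1\rfloor$ for an integer $j_0$. If $b_2=0$, this is a rectangle. Otherwise, divide the tile into vertical strips of width $b_1$ and remove three rectangles from $A$: its part in the last incomplete strip, the completely filled strips, and the common base of the partly filled strips. What remains is a staircase of $b_1\times b_2$ bricks, indexed by

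$$\{(I,J):0\le J<I<K\},\qquad K\le B.$$

Classify $(I,J)$ by the highest binary digit $t$ at which $I$ and $J$ differ. For fixed $t$, these pairs fill the squares

$$\big[2^{t+1}h+2^t,\ 2^{t+1}(h+1)\big)\times\big[2^{t+1}h,\ 2^{t+1}h+2^t\big),\qquad h=0,1,\dots,$$

restricted to $I<K$. The complete squares form one chain, with step $2^{t+1}(b_1,b_2)$. At most one square is cut, and it leaves a rectangle. There are $O(L)$ values of $t$, so each boundary tile contributes $O(L)$ chains. The total is $O(B^{1/4}L)$. ∎

## Appendix 3

### Generic local systems have local solution bases

**Proof of Lemma 7:** Let $Q$ be a rectangle of cells with both sides at least $b$. Let $Q^+$ be $Q$ together with its adjacent cells in the grid. The solutions supported in $Q$ form the kernel $\mathcal K(Q)$ of the submatrix $M_Q$ whose equations lie in $Q^+$ and whose unknowns lie in $Q$.

**Full row rank.** We use the relation between matchings and generic rank (Edmonds, 1967). Regard cells as unit squares. Give each equation in $Q^+$ unit mass, spread uniformly over its cell. Transport this mass by the increasing coordinatewise affine map from $Q^+$ onto $Q$. Each coordinate moves by at most one, so mass reaches only the same or an adjacent cell. Every cell of $Q$ receives

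$$r^2\,\frac{|Q^+|}{|Q|}\le r^2(1+2/b)^2\le r^2+1.$$

Share this mass equally among the unknowns of that cell. Each equation then sends mass one to unknowns that it may involve, and each unknown receives at most one. Any set of equations may therefore involve at least as many unknowns as it has members.

By Hall's theorem, the equations can be matched to distinct permitted unknowns. The corresponding minor of $M_Q$ is a nonzero polynomial in the permitted coefficients. There are finitely many $Q$, so on a dense set of local systems all these minors are nonzero. For such a system,

$$\dim\mathcal K(Q)=\#\{\text{unknowns in }Q\}-\#\{\text{equations in }Q^+\}. \tag{10}$$

**Splitting rectangles.** Suppose that a side of $Q$ has length at least $b+2$. Obtain $Q_1$ and $Q_2$ by deleting the first and the last line of cells in that direction, respectively. The rectangles $Q_1$, $Q_2$ and $Q_1\cap Q_2$ all have sides at least $b$, and

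$$Q=Q_1\cup Q_2,\qquad Q^+=Q_1^+\cup Q_2^+,\qquad (Q_1\cap Q_2)^+=Q_1^+\cap Q_2^+.$$

Equation 10 and inclusion–exclusion give

$$\dim\mathcal K(Q)=\dim\mathcal K(Q_1)+\dim\mathcal K(Q_2)-\dim\mathcal K(Q_1\cap Q_2).$$

Since $\mathcal K(Q_1\cap Q_2)=\mathcal K(Q_1)\cap\mathcal K(Q_2)$, it follows that $\mathcal K(Q)=\mathcal K(Q_1)+\mathcal K(Q_2)$. Starting from the whole grid and repeating this step until all sides are at most $b+1$ proves the lemma. ∎
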